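# The price of linearity by pattern: how robust can NeuMiss networks be to self-masking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Once the missing-value pattern is fixed, a NeuMiss network is an affine function of the observed entries, whatever its depth and width. For Gaussian features and a linear response, this restriction costs nothing under Missing at Random or Gaussian self-masking mechanisms. In the same model, we determine its cost under logistic and probit self-masking with slope at most $\lambda$ per standard deviation. We measure it by the worst-case ratio between the risk of the best predictor that is affine in each pattern and the Bayes risk. For logistic masks, the worst ratio over all dimensions and covariances **lies between $1+\lambda^2/8$ and $1+0.172\,\lambda^2$**. For probit masks and $d$ features, it **grows like $\log d$ at every fixed $\lambda>0$**. We also construct probit models in which **every NeuMiss network has an R2 score of at most $\delta$, while the Bayes predictor scores at least $1-\delta$**. At fixed $\lambda$, this takes $\exp(\Theta(\delta^{-2}))$ features. The upper bounds rest on a dimension-free reverse Cramér–Rao inequality.

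## 1 Introduction

A measurement is often missing because of its own value: a sensor saturates, or a high income goes unreported. Such self-masking violates the Missing at Random (MAR) assumption [1]. It is usually modeled by letting the probability of being missing be a logistic or probit function of the value.

Le Morvan et al. [2] studied prediction with missing values for Gaussian features and a linear response. They showed that the Bayes predictor is *linear by pattern*, that is, affine in the observed entries for each mask, under MAR and under a self-masking mechanism with a bell-shaped profile. Their NeuMiss architecture has this structure built in. They suggest that the bell-shaped mechanism can stand in for logistic and probit ones, and they report good empirical performance under probit self-masking. That case has no theory in their paper, and the methods are compared with one another rather than with the Bayes risk.

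Related work leaves this gap open. The Bayes predictor need not be linear by pattern for non-Gaussian features [3]. Estimation rates are known for pattern-by-pattern linear regression [3, 4]. Impute-then-regress procedures with a universally consistent learner reach the Bayes risk under any mechanism [5], and nonparametric rates are known for networks that embed the pattern [6]. Linear estimators are near-minimax for certain problems with log-concave noise [7], but that comparison concerns a worst-case signal rather than a Bayes risk. We know of no earlier work that quantifies what linearity by pattern loses under logistic or probit self-masking.

This loss limits how far the guarantees of [2] can be extended, because no amount of depth, width or data removes it. For Gaussian features and a linear response, our contributions are the following.

- We show that under logistic self-masking the loss is **bounded independently of the dimension and covariance**, by a factor $1+0.172\,\lambda^2$. Examples show that the constant cannot be lowered below $0.125$.
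- We show that **probit masks behave differently**: at every fixed positive slope, the worst factor is of order $\log d$.
- We construct models in which NeuMiss networks **explain almost none of the variance**, although the Bayes predictor explains almost all of it. We determine, up to constants, the logistic slope and the logarithm of the probit dimension at which this becomes possible.
- We prove a **reverse Cramér–Rao inequality** for Gaussian measures reweighted by log-concave functions of linear forms.

## 2 Linearity by pattern in the presence of self-masking

**Notations** The features are $X\in\mathbb R^d$ and the mask is $M\in\{0,1\}^d$, with $M_j=1$ when $X_j$ is missing. We write $obs$ for the set of observed indices. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. Throughout,
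$$\alpha=3-2\sqrt2<0.172.$$

### 2.1 Logistic and probit mechanisms

**Assumption 1 (Gaussian linear model).** $X\sim\mathcal N(\mu,\Sigma)$ with $\sigma_j^2=\Sigma_{jj}>0$. The response is $Y=\beta_0+\langle\beta,X\rangle+\varepsilon$, where $\varepsilon$ is centered Gaussian, possibly zero, and independent of $(X,M)$. We assume $\operatorname{Var}Y>0$.

**Assumption 2 (Self-masking with slope at most $\lambda$).** Given $X$, the entries of $M$ are independent and
$$P(M_j=1\mid X)=F\Big(a_j+b_j\frac{X_j-\mu_j}{\sigma_j}\Big),\qquad |b_j|\le\lambda .$$
The mechanism is *logistic* if $F(s)=1/(1+e^{-s})$ and *probit* if $F=\Phi$.

The intercepts are arbitrary, and $a_j=-\infty$ codes a feature that is never missing. The covariance may be singular, although our lower bounds do not need this freedom (Section 4.4).

### 2.2 Problem statement: the price of linearity

The risk of a predictor $f$ is $\mathbb E(Y-f(X_{obs},M))^2$. Its R2 score is one minus its risk divided by $\operatorname{Var}Y$. Let $\mathcal R^\star$ be the Bayes risk. Let $\mathcal R_{lin}$ be the smallest risk among predictors such that $f(\cdot,m)$ is affine for every $m$.

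A NeuMiss network is composed of affine maps, residual connections and multiplications by the mask. Each is affine when the mask is fixed. Hence **every NeuMiss network has risk at least $\mathcal R_{lin}$**. The same is true of predictions from a fitted Gaussian model, and of linear regression after an imputation that is affine in each pattern.

Among models satisfying Assumptions 1 and 2 with $\mathcal R^\star>0$, define
$$\rho_{\rm logit}(\lambda)=\sup_{\text{logistic, any dimension}}\frac{\mathcal R_{lin}}{\mathcal R^\star},\qquad
\rho_{\rm probit}(d,\lambda)=\sup_{\text{probit, at most }d\text{ features}}\frac{\mathcal R_{lin}}{\mathcal R^\star}.$$
The corresponding ratio equals $1$ for the mechanisms of [2, Propositions 2.1 and 2.2].

## 3 Upper bounds: the slope of the mask controls the price

### 3.1 Insight: reversing the Cramér–Rao inequality

Write $X_j=\mu_j+\sigma_j\langle u_j,Z\rangle$, where $Z\sim\mathcal N(0,I_r)$ and $|u_j|=1$. Given $M=m$, the vector $Z$ has density proportional to $e^{-V}$, with
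$$V(z)=\frac{|z|^2}2+\sum_{j=1}^d\psi_j(\langle u_j,z\rangle).\tag{1}$$
Here $\psi_j(x)=-\log F(\pm(a_j+b_jx))$, with the plus sign when $m_j=1$. These functions are convex.

The risk of an affine predictor is governed by the covariance of this law. The Bayes risk is bounded below through its Fisher information $\mathbb E\nabla^2V$. The Cramér–Rao and Brascamp–Lieb inequalities [8, 9] give
$$(\mathbb E\nabla^2V)^{-1}\preceq\operatorname{Cov}(Z)\preceq\mathbb E\big[(\nabla^2V)^{-1}\big].$$
The right-hand bound has been used to analyze Gaussian approximations of posteriors [10]. We need an upper bound in terms of the *left-hand* matrix, even though the Hessian can fluctuate widely.

**Proposition 3.1 (Reverse Cramér–Rao inequality).** *Let $Z$ have density proportional to $e^{-V}$, with $V$ as in (1) and $|u_j|=1$. Assume that each $\psi_j$ is smooth and convex, that $\psi_j''$ is bounded, and that $(\psi_j''')^2\le e_j\psi_j''$ for a bounded measurable function $e_j\ge0$. Set*
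$$H=\sum_j\mathbb E[\psi_j''(\langle u_j,Z\rangle)]\,u_ju_j^\top,\qquad T=\sum_j\mathbb E[e_j(\langle u_j,Z\rangle)]\,u_ju_j^\top .$$
*Then, for every $s\in\mathbb R$,*
$$\operatorname{Cov}(Z)^{-1}\succeq I+(2s-s^2)H-\alpha s^2T .$$

The logistic loss satisfies $|\psi_j'''|\le\lambda\psi_j''$, the property underlying Bach's analysis of logistic regression [11]. We can then take $T=\lambda^2H$, and the choice $s=1/(1+\alpha\lambda^2)$ gives
$$(I+H)^{-1}\preceq\operatorname{Cov}(Z)\preceq\Big(I+\frac{H}{1+\alpha\lambda^2}\Big)^{-1}.$$
This also applies to any logistic-regression posterior with a standard Gaussian prior and covariates of norm at most $\lambda$, for any sample size and dimension.

### 3.2 Risk of the best predictor that is linear by pattern

**Proposition 3.2 (Upper bounds).** *Under Assumptions 1 and 2, set*
$$\Gamma=\begin{cases}1+\alpha\lambda^2&\text{for a logistic mechanism},\\ 1+2\lambda^2\log(e+d\lambda^2)&\text{for a probit mechanism}.\end{cases}$$
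*Then $\mathcal R_{lin}\le\Gamma\,\mathcal R^\star$. More precisely, if $\operatorname{Var}Y=1$,*
$$\mathcal R_{lin}\le\frac{\Gamma\,\mathcal R^\star}{1+\Gamma(1-1/\Gamma)^2\,\mathcal R^\star}.\tag{2}$$

The proofs of Propositions 3.1 and 3.2 are in the Supplementary Materials (A.1 and A.2). As an illustration, suppose that under logistic masking one standard deviation changes the log-odds of being missing by at most one. Linearity by pattern then inflates the risk by less than 17.2%, however many features there are and however strongly they are correlated.

**Link with Gaussian self-masking** When $\Sigma$ is invertible, the predictor built in the proof is the regression function of a Gaussian law whose precision is $\Sigma^{-1}$ plus a diagonal matrix. Its coefficients therefore have the form of [2, Proposition 2.2], with masking widths that depend on the pattern. This gives a precise sense in which Gaussian self-masking can stand in for logistic self-masking.

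## 4 Lower bounds: what no NeuMiss network can achieve

### 4.1 Insight: many missing features draw a curved boundary

Our examples are built from *blocks*. A block has independent Gaussian variables $y\in\mathbb R$ and $z\in\mathbb R^n$. Its features are $z_1,\dots,z_n$, which are never missing, and $N$ self-masked features
$$y+\langle g_j,z\rangle,\qquad j=1,\dots,N,$$
for fixed vectors $g_j$. Note that $y$ is a linear function of the features.

Let $\mathcal A$ be the event that all $N$ self-masked features are missing, and let $p=P(\mathcal A)$. Outside $\mathcal A$, the variable $y$ is an affine function of the observed entries. Conditionally on $\mathcal A$, let $v_{lin}$ and $v^\star$ be the smallest mean squared errors for predicting $y$ from $z$ by an affine function and by an arbitrary function. With $Y=y$,
$$\mathcal R_{lin}=p\,v_{lin},\qquad\mathcal R^\star=p\,v^\star .\tag{3}$$
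We call $G=v_{lin}/v^\star$ the *gap* of the block.

Each missing feature softly confines $(y,z)$ to a half-space. When the $g_j$ point in many directions, these constraints form a curved boundary, and the Gaussian weight presses the data against it. On $\mathcal A$, the variable $y$ is then close to an even function of $z$, which an affine predictor cannot use.

### 4.2 The logistic price is quadratic in the slope

**Proposition 4.1 (Logistic self-masking).** *For every $\lambda>0$,*
$$1+\frac{\lambda^2}8\le\rho_{\rm logit}(\lambda)\le1+(3-2\sqrt2)\lambda^2 .$$

The lower bound takes the $g_j$ at the vertices of a hypercube (A.3).

### 4.3 Probit masks admit no dimension-free bound

**Proposition 4.2 (Probit self-masking).** *For every $\lambda>0$ and all $d$ large enough in terms of $\lambda$,*
$$\frac{\min(\lambda^2,1)}{60}\log d\le\rho_{\rm probit}(d,\lambda)\le1+2\lambda^2\log(e+d\lambda^2).$$

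The two links differ in their tails. The logarithm of a logistic tail has bounded slope, whereas that of a Gaussian tail has slope about $t$ at depth $t$. The joint absence of $d$ features probes depths of order $\sqrt{\log d}$, where the effective slope is of order $\lambda\sqrt{\log d}$.

The proof (A.4) uses exponentially many random directions $g_j$, as in Nazarov's construction of convex sets with large Gaussian perimeter [12].

### 4.4 NeuMiss networks can miss almost all of the signal

In a single block, both risks in (3) are tiny because $\mathcal A$ is rare. Combining many blocks moves the gap to typical patterns. Say that a model is *$\delta$-separating* if every predictor that is linear by pattern has an R2 score of at most $\delta$, while the Bayes predictor has an R2 score of at least $1-\delta$.

**Proposition 4.3 (Separating models).** *Consider models satisfying Assumptions 1 and 2, and let $0<\delta\le1/4$.*

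1. *A $\delta$-separating logistic model exists if $\lambda\ge\sqrt8/\delta$. None exists, in any dimension, if $\lambda\le1/\delta$.*
2. *Fix any $\lambda>0$. As $\delta\to0$, the smallest dimension of a $\delta$-separating probit model is $\exp(\Theta(\delta^{-2}))$, with constants depending on $\lambda$. This remains true if every feature must be missing with probability exactly $1/2$.*

The proof is in A.6. A missing rate of $1/2$ is the one used in the experiments of [2].

**Degenerate covariances play no role** By Lemma 4 in A.5, the lower bounds and examples of Propositions 4.1–4.3 also hold with $\Sigma$ required to be invertible.

## 5 Discussion and conclusion

The exact optimality of linearity by pattern does not extend to logistic or probit self-masking. For logistic masks, an approximate version survives with a factor that depends only on the slope. For probit masks, the worst factor diverges, but only logarithmically in the dimension. This slow growth is consistent with the good performance reported in [2].

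The lower bounds hold for every NeuMiss network. They do not apply once a nonlinear head is added, as in [5], so they give a reason to use such a head even when the response is linear. The upper bounds concern the whole class of predictors that are linear by pattern, at the population level. We do not show that a network of width $d$ attains them.

Two gaps remain. The best logistic constant lies between $1/8$ and $3-2\sqrt2$. For probit masks with large $\lambda$, we determine the dependence on $d$ but not the dependence on $\lambda$.

## Broader Impact

This work is theoretical. Its main practical message is a caution: several methods that are linear by pattern may agree that a data set holds little signal, even though a nonlinear method would predict it well. Our examples are worst cases and do not indicate how often this happens in applications.

## References

[1] D. B. Rubin. Inference and missing data. *Biometrika*, 1976.

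[2] M. Le Morvan, J. Josse, T. Moreau, E. Scornet, G. Varoquaux. NeuMiss networks: differentiable programming for supervised learning with missing values. *NeurIPS*, 2020. arXiv:2007.01627.

[3] M. Le Morvan, N. Prost, J. Josse, E. Scornet, G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. *AISTATS*, 2020.

[4] A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.

[5] M. Le Morvan, J. Josse, E. Scornet, G. Varoquaux. What's a good imputation to predict with missing values? *NeurIPS*, 2021.

[6] T. Ma, T. Wang, R. J. Samworth. Deep learning with missing data. arXiv:2504.15388, 2025.

[7] S. Foucart, G. Paouris. Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228, 2023.

[8] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.

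[9] A. Saumard, J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys*, 2014.

[10] G. Dehaene, S. Barthelmé. Expectation propagation in the large-data limit. arXiv:1503.08060, 2015.

[11] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.

[12] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[13] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 2004.

[14] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. arXiv:2303.14938, 2023.

[15] F. Barthe, B. Klartag. Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.*, 2020.

[16] R. E. Barlow, A. W. Marshall, F. Proschan. Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*, 1963.

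---

# Supplementary materials

## A Proofs

### A.1 Proof of Proposition 3.1

We use the classical $L^2$ method. Applying a second inequality to the partial derivatives in Bochner's formula is an idea from [13, 14, 15]. The additional step here is to use Bochner's formula again to control the fluctuations of the Hessian, which is a sum of rank-one terms.

We omit the argument $\langle u_j,Z\rangle$ of $\psi_j$ and $e_j$. Let $A=\sum_j\psi_j''u_ju_j^\top$, so that $\nabla^2V=I+A$ and $\mathbb EA=H$. Let $L=\Delta-\langle\nabla V,\nabla\rangle$. For smooth $f$ and $h\in C_c^\infty(\mathbb R^r)$, integration by parts and Bochner's formula [14, Section 2] read
$$\mathbb E[f\,Lh]=-\mathbb E\langle\nabla f,\nabla h\rangle,\tag{4}$$
$$\mathbb E(Lh)^2=\mathbb E\|\nabla^2h\|^2+\mathbb E|\nabla h|^2+\mathbb E[\nabla h^\top A\nabla h].\tag{5}$$
We also use that $\{Lh:h\in C_c^\infty\}$ is dense among centered square-integrable functions [13].

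**Step 1: fluctuations of the Hessian.** Let $w$ be a smooth, compactly supported vector field. Put $\bar w=w-\mathbb Ew$ and $\mathcal E(w)=\mathbb E|\bar w|^2+\mathbb E\|\nabla w\|^2$. We claim that, for every $\theta\in\mathbb R^r$,
$$\big(\mathbb E\langle A\theta,\bar w\rangle\big)^2\le\alpha\,(\theta^\top T\theta)\,\mathcal E(w).\tag{6}$$

Let $q=(q_1,\dots,q_r)$ be another smooth, compactly supported field, with $L$ acting coordinatewise. By (4),
$$\mathbb E\langle A\theta,-Lq\rangle=\sum_j\mathbb E\Big[\psi_j'''\,\langle u_j,\theta\rangle\sum_ku_{jk}\langle u_j,\nabla q_k\rangle\Big].$$
Since $|u_j|=1$, the square of the inner sum is at most $\sum_k\langle u_j,\nabla q_k\rangle^2$. The bound $|\psi_j'''|\le(e_j\psi_j'')^{1/2}$, the Cauchy–Schwarz inequality and then (5) give
$$\big(\mathbb E\langle A\theta,-Lq\rangle\big)^2\le(\theta^\top T\theta)\sum_k\mathbb E[\nabla q_k^\top A\nabla q_k]\le(\theta^\top T\theta)\big(\mathbb E|Lq|^2-\mathbb E\|\nabla q\|^2\big).$$
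For any real $t$, expanding $\mathbb E\|\nabla q-t\nabla w\|^2\ge0$ and using (4) yields
$$-\mathbb E\|\nabla q\|^2\le2t\,\mathbb E\langle Lq,\bar w\rangle+t^2\,\mathbb E\|\nabla w\|^2 .$$
Now let $-Lq\to\bar w$ in $L^2$. We obtain
$$\big(\mathbb E\langle A\theta,\bar w\rangle\big)^2\le(\theta^\top T\theta)\big((1-2t)\,\mathbb E|\bar w|^2+t^2\,\mathbb E\|\nabla w\|^2\big).$$
For $t=\sqrt2-1$ we have $1-2t=t^2=\alpha$, which proves (6).

**Step 2: a lower bound in Bochner's formula.** Let $h\in C_c^\infty$, $w=\nabla h$ and $\theta=\mathbb Ew$. Then (5) reads
$$\mathbb E(Lh)^2=|\theta|^2+\mathcal E(w)+\mathbb E[w^\top Aw].$$
Since $A\succeq0$, we have $w^\top Aw\ge2s\,\theta^\top Aw-s^2\theta^\top A\theta$. Hence
$$\mathbb E[w^\top Aw]\ge(2s-s^2)\,\theta^\top H\theta+2s\,\mathbb E\langle A\theta,\bar w\rangle .$$
By (6) and completion of the square,
$$\mathcal E(w)+2s\,\mathbb E\langle A\theta,\bar w\rangle\ge-\alpha s^2\,\theta^\top T\theta .$$
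Therefore
$$\mathbb E(Lh)^2\ge\theta^\top B_s\theta,\qquad B_s=I+(2s-s^2)H-\alpha s^2T .\tag{7}$$

**Step 3: passing to the covariance.** Let $C=\operatorname{Cov}(Z)$, which is invertible, and fix $g\in\mathbb R^r$. Let $-Lh\to\langle g,Z-\mathbb EZ\rangle$ in $L^2$. By (4), $\theta=\mathbb E[Z(-Lh)]\to Cg$. Thus (7) gives $g^\top Cg\ge g^\top CB_sCg$. As $g$ is arbitrary, $C^{-1}\succeq B_s$. ∎

### A.2 Proof of Proposition 3.2

**Lemma 1 (Third derivatives of the two links).** *For every pattern of positive probability, the functions $\psi_j$ in (1) satisfy the assumptions of Proposition 3.1 with $\alpha T\preceq(\Gamma-1)(I+H)$.*

*Proof.* Features that are never missing have $\psi_j=0$ and can be ignored.

For the logistic link, $h=-\log F$ satisfies $h''=F(1-F)$ and $h'''=(1-2F)h''$. We may take $e_j=\lambda^2\psi_j''$, so that $\alpha T=(\Gamma-1)H$.

For the probit link, let $h=-\log\Phi$ and $t(x)=x+\varphi(x)/\Phi(x)$. Differentiation gives
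$$h''=t\,\varphi/\Phi,\qquad t'=1-h'',\qquad h'''=h''\Big(\frac{1-h''}{t}-t\Big).$$
The numbers $t(x)$ and $1-h''(x)$ are the mean and variance of $\mathcal N(x,1)$ conditioned to be positive. In particular, $0<h''<1$. A nonnegative log-concave variable has variance at most its squared mean [16], so $|h'''|\le t\,h''$. Moreover, $t(x)\le1+\max(x,0)$, because $t(0)<1$ and $0<t'<1$.

For $x\ge0$, it follows that
$$t^2h''\le2(1+x)^3\varphi(x)\le8e^{-x^2/4},$$
where we used that $(1+x)^3e^{-x^2/4}$ has maximum $27/e$. Let $\ell=\log(e+d\lambda^2)\ge1$. Treating $x\le2\sqrt\ell$ and $x>2\sqrt\ell$ separately, we get
$$(h''')^2/h''\le9\ell\,h''+8e^{-\ell}\quad\text{on }\mathbb R .$$
We may therefore take $e_j=9\ell\lambda^2\psi_j''+8\lambda^4e^{-\ell}$. Since $\sum_ju_ju_j^\top\preceq dI$ and $d\lambda^2e^{-\ell}\le1$, this gives $T\preceq9\ell\lambda^2(I+H)$. Finally, $9\alpha<2$. ∎

We now prove the proposition. Include the noise $\varepsilon$ as an extra coordinate of $Z$, and normalize so that $Y=\langle\gamma,Z\rangle$ with $|\gamma|=1$. Fix a pattern $m$ of positive probability and condition on $M=m$. Let $r_m^\star$ and $r_m^{lin}$ be the two conditional risks.

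Proposition 3.1 with $s=1/\Gamma$, together with Lemma 1, gives
$$\operatorname{Cov}(Z)^{-1}\succeq B:=(1-s)^2I+s(I+H).$$
Let $K$ be the orthogonal complement of $\{u_j:j\in obs\}$. As $B$ is positive definite, there is a unique $\theta\in K$ such that $\gamma-B\theta\in K^\perp$. Put $v=\langle\gamma,\theta\rangle=\theta^\top B\theta$.

**An affine predictor.** The variable $\langle\gamma-B\theta,Z\rangle$ is an affine function of $X_{obs}$. Using it as a predictor, with the best intercept, gives
$$r_m^{lin}\le(B\theta)^\top\operatorname{Cov}(Z)\,B\theta\le v .$$

**A lower bound for all predictors.** Suppose $v>0$, and let $S=\langle\theta,\nabla V(Z)\rangle$. The observed entries are constant along lines parallel to $\theta$. Integration by parts along these lines gives, for every square-integrable $f(X_{obs})$,
$$\mathbb E[Sf(X_{obs})]=0,\qquad\mathbb E[SY]=v,\qquad\mathbb ES^2=\theta^\top(I+H)\theta .$$
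By the Cauchy–Schwarz inequality, $v^2\le r_m^\star\,\theta^\top(I+H)\theta$. We also have $v^2\le|\theta|^2$. Therefore
$$v=(1-s)^2|\theta|^2+s\,\theta^\top(I+H)\theta\ge v^2\Big((1-s)^2+\frac s{r_m^\star}\Big).$$

Combining the two bounds, $r_m^{lin}\le\phi(r_m^\star)$ with $\phi(x)=x/(s+(1-s)^2x)$. This also holds when $v=0$. The function $\phi$ is concave, so averaging over $m$ gives $\mathcal R_{lin}\le\phi(\mathcal R^\star)$, which is (2). ∎

### A.3 Proof of Proposition 4.1

For $\kappa>0$, let $\mathcal G_\kappa$ be the law with density proportional to $\exp(-\kappa\xi-e^{-\xi})$. It is the law of minus the logarithm of a Gamma variable with shape $\kappa$. Its variance is
$$\sum_{i\ge0}(\kappa+i)^{-2}\in[\kappa^{-1},\ \kappa^{-1}+\kappa^{-2}],\tag{8}$$
and after standardization it converges to $\mathcal N(0,1)$ as $\kappa\to\infty$.

The upper bound is Proposition 3.2. The lower bound follows from (3) and the next lemma.

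**Lemma 2 (Logistic block).** *For every $\lambda>0$ and $G_0<1+\lambda^2/8$, there is a logistic block with slopes at most $\lambda$ and gap larger than $G_0$.*

*Proof.* **Construction.** Choose $b\in(0,\lambda)$ with $1+b^2/8>G_0$, and $\tau>0$ with $b^2(1+\tau^2)=\lambda^2$. For integers $n,k\ge1$, set $\kappa=n/b^2$ and take
$$z\sim\mathcal N(0,I_n),\qquad y\sim\mathcal N(-\kappa b\tau^2,\tau^2).$$
For each $g\in\{\pm n^{-1/2}\}^n$, include $k$ copies of the feature $y+\langle g,z\rangle$. Each copy is missing with probability
$$F\big(\log(k2^n)-c+b(y+\langle g,z\rangle)\big),$$
where $c$ is chosen below, independently of $k$. These features have variance $1+\tau^2$, so their slope is $\lambda$. The law of $(y,z)$ given $\mathcal A$ is invariant under $z\mapsto-z$. Hence $v_{lin}=\operatorname{Var}(y\mid\mathcal A)$.

**The limit $k\to\infty$.** Define
$$\chi(x)=\kappa\log\cosh(x/\sqrt\kappa),\qquad\xi=by-c-\frac1\kappa\sum_{i=1}^n\chi(z_i).$$
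Then
$$P(\mathcal A\mid y,z)=\prod_g\Big(1+\frac{e^{c-by-b\langle g,z\rangle}}{k2^n}\Big)^{-k}\longrightarrow\exp(-e^{-\xi}).$$
The density of $y$ is proportional to $e^{-y^2/(2\tau^2)-\kappa by}$. By dominated convergence, expectations given $\mathcal A$ of functions of polynomial growth converge to their expectations under
$$P_n\ \propto\ e^{-y^2/(2\tau^2)}\,Q_n .$$
Under $Q_n$, the variables $\xi,z_1,\dots,z_n$ are independent, $\xi\sim\mathcal G_\kappa$, and each $z_i$ has density proportional to $e^{-x^2/2-\chi(x)}$. Their joint law does not depend on $c$, so we can choose $c$ such that $\mathbb E_{Q_n}y=0$.

**The limit $n\to\infty$.** With bars denoting means under $Q_n$,
$$\sqrt n\,y=\sqrt\kappa\,(\xi-\bar\xi)+\frac b{\sqrt n}\sum_{i=1}^n(\chi(z_i)-\bar\chi).$$
We have $0\le\chi(x)\le x^2/2$ and $\chi(x)\to x^2/2$. Thus all moments of $\chi(z_i)$ converge to those of $\zeta^2/2$ with $\zeta\sim\mathcal N(0,1/2)$, a variable of variance $1/8$. By Lyapunov's central limit theorem and (8), under $Q_n$,
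$$\sqrt n\,y\ \Rightarrow\ \mathcal N(0,1+b^2/8).$$
In particular, the weight $e^{-y^2/(2\tau^2)}\le1$ tends to one in probability. So $P_n$ and $Q_n$ are at total variation distance $o(1)$, and the same limit holds under $P_n$. Variance is lower semicontinuous under convergence in law, hence
$$\liminf_n\ n\operatorname{Var}_{P_n}y\ge1+b^2/8 .$$

On the other hand, $\hat y=y-(\xi-\bar\xi)/b$ is a function of $z$ alone, and
$$n\,\mathbb E_{P_n}(y-\hat y)^2\le\frac{\kappa\operatorname{Var}_{Q_n}\xi}{\mathbb E_{Q_n}e^{-y^2/(2\tau^2)}}\longrightarrow1 .$$
Taking first $n$ and then $k$ large enough gives a gap larger than $G_0$. ∎

### A.4 Proof of Proposition 4.2

**Lemma 3 (Probit block).** *Fix $\lambda\in(0,1]$. For all large $n$, there is a probit block with slopes at most $\lambda$ and $e^{n/2+o(n)}$ features such that*
$$G\ge\lambda^2n/110,\qquad p\ge e^{-O_\lambda(n)} .$$
*Each of its self-masked features is missing with probability $1/2$.*

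*Proof.* **Construction.** Set
$$b=\lambda/\sqrt5,\qquad\kappa=b^{-2}+\tfrac12,\qquad N=\lceil1/\Phi(-\sqrt n)\rceil=e^{n/2+o(n)} .$$
Let $(y,z)$ be standard Gaussian in $\mathbb R^{1+n}$. Draw $g_1,\dots,g_N$ independently from $\mathcal N(0,I_n/n)$; we will fix one realization at the end. Feature $j$ is missing with probability
$$\pi_j=\Phi\big(b(y+\langle g_j,z\rangle)\big).$$
Its missing rate is $1/2$ and its slope is $b(1+|g_j|^2)^{1/2}$. The Chernoff bound gives $P(|g_j|^2>4)\le(4e^{-3})^{n/2}\le e^{-0.8n}$. Hence all slopes are at most $\lambda$ with probability $1-o(1)$.

Let $W=\prod_j\pi_j=P(\mathcal A\mid y,z)$. Its average over the $g_j$ is
$$\overline W=\Phi(w)^N,\qquad\text{where}\quad s=\sqrt{1+b^2|z|^2/n},\quad w=by/s .$$
Let $\overline P$ be the probability measure proportional to $\overline W$ times the Gaussian law of $(y,z)$. We write $\overline{\mathbb E}$ for its expectation.

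**Step 1: the averaged law.** Define new variables $(\xi,\zeta)$ by
$$w=\sqrt n+\xi/\sqrt n,\qquad\zeta=z\sqrt{1+w^2/n}.$$
Then $y^2+|z|^2=w^2/b^2+|\zeta|^2$. After this change of variables, $\overline W$ times the Gaussian law becomes
$$\frac{e^{-n/(2b^2)}\,2^{-n/2}}{b\sqrt{2\pi n}}\ s\ h_n(\xi)\,d\xi\ \mathcal N(0,I_n)(d\zeta),\tag{9}$$
where
$$h_n(\xi)=\Phi(w)^N\,e^{-(w^2-n)/(2b^2)}\Big(\frac{1+w^2/n}2\Big)^{-n/2}.$$
The Gaussian tail asymptotics give $N\Phi(-w)\to e^{-\xi}$ for fixed $\xi$. Therefore $h_n(\xi)\to\exp(-\kappa\xi-e^{-\xi})$.

This convergence is dominated by a multiple of $e^{-|\xi|}$, as we now check. For $\xi\ge0$, we have $h_n(\xi)\le e^{-\xi/b^2}\le e^{-\xi}$. For $\xi<0$, we have $h_n(\xi)\le\Phi(w)^Ne^{\kappa|\xi|}$, because $x\mapsto\log(1+x^2)$ is 1-Lipschitz.

It remains to bound $\Phi(w)^N$. The function $\xi\mapsto N\log\Phi(w)$ is concave, nonpositive, and converges to $-e^{-\xi}$. Fix $\xi_0$ with $e^{-\xi_0}(1-e^{-1})>\kappa+1$. For large $n$, its increment over $[\xi_0,\xi_0+1]$ exceeds $\kappa+1$. Concavity and nonpositivity then give $\Phi(w)^N\le e^{(\kappa+1)(\xi-\xi_0)}$ for all $\xi$, which proves the domination.

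Consider first the product probability measure proportional to $h_n(\xi)\,d\xi\,\mathcal N(0,I_n)(d\zeta)$. Under it, $\xi$ converges to $\mathcal G_\kappa$ in law and with all moments. Moreover,
$$\frac{s^2}{b^2}=\frac1{b^2}+\frac{|\zeta|^2}{n+w^2}\longrightarrow\kappa$$
in probability, with bounded moments of all orders. The extra factor $s$ in (9) thus converges to a constant in every $L^q$ with $q<\infty$, and it does not affect the limits below.

Since $n+w^2=2n+O_P(1)$, the central limit theorem gives $\sqrt n(s^2/b^2-\kappa)\Rightarrow\mathcal N(0,1/2)$. Recall that $y=(s/b)(\sqrt n+\xi/\sqrt n)$. By the delta method,
$$y-\sqrt{\kappa n}\ \Rightarrow\ \mathcal N\Big(0,\frac1{8\kappa}\Big)\quad\text{under }\overline P .\tag{10}$$
Let $\bar\xi$ be the mean of $\mathcal G_\kappa$, and set $\hat y=(s/b)(\sqrt n+\bar\xi/\sqrt n)$, which is a function of $z$. By (8),
$$n\,\overline{\mathbb E}(y-\hat y)^2\longrightarrow\kappa\operatorname{Var}(\mathcal G_\kappa)\le1+1/\kappa .\tag{11}$$

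**Step 2: fixing the directions.** Fix $(y,z)$ with $s^2\le2$ and $w\ge\sqrt{0.9n}$. These conditions hold with $\overline P$-probability $1-o(1)$.

As functions of the $g_j$, the $\pi_j$ are independent with mean $\Phi(w)\ge1/2$. The quantity $\mathbb E_g(1-\pi_j)^2$ is the probability that two standard Gaussian variables with correlation $1-s^{-2}\le1/2$ both exceed $w$. Their sum has variance at most $3$, so
$$\operatorname{Var}_g\pi_j\le\mathbb E_g(1-\pi_j)^2\le e^{-2w^2/3}\le e^{-0.6n}.$$
Consequently,
$$\operatorname{Var}_g(W/\overline W)\le(1+4e^{-0.6n})^N-1\longrightarrow0 .$$
For all other $(y,z)$, we have $\mathbb E_g|W/\overline W-1|\le2$. Hence $\mathbb E_g\overline{\mathbb E}|W/\overline W-1|\to0$.

By Markov's inequality, the first of the following properties holds with probability $1-o(1)$ over the $g_j$, and the second with probability at least $1/2$:
$$\overline{\mathbb E}\,|W/\overline W-1|=o(1),\qquad\overline{\mathbb E}\big[(y-\hat y)^2\,W/\overline W\big]\le2\,\overline{\mathbb E}(y-\hat y)^2 .\tag{12}$$
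For each large $n$, fix directions satisfying both properties and the slope constraint.

The law of $(y,z)$ given $\mathcal A$ now has density $f=(1+o(1))W/\overline W$ with respect to $\overline P$. Also, $p$ is $1+o(1)$ times the total mass of (9), so $p\ge e^{-O_\lambda(n)}$.

**Step 3: the two risks.** By (11) and (12),
$$\limsup_n\ n\,v^\star\le2(1+1/\kappa).$$
For the affine risk, let $\tilde f(y,z)=\min\{f(y,z),f(y,-z)\}$. The measure $\overline P$ is invariant under $z\mapsto-z$, so $\overline{\mathbb E}|\tilde f-1|\to0$. For any $c\in\mathbb R$ and $\ell\in\mathbb R^n$, the same symmetry gives
$$\overline{\mathbb E}\big[f\,(y-c-\langle\ell,z\rangle)^2\big]\ge\overline{\mathbb E}\big[\tilde f\,(y-c-\langle\ell,z\rangle)^2\big]\ge\overline{\mathbb E}\big[\tilde f\,(y-c)^2\big].$$
The limit (10) also holds under the normalized measure $\tilde f\,\overline P$. Lower semicontinuity of the variance then yields $\liminf_nv_{lin}\ge1/(8\kappa)$.

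Since $\kappa+1\le6.5/\lambda^2$, we conclude that
$$G\ge(1-o(1))\frac n{16(\kappa+1)}\ge(1-o(1))\frac{\lambda^2n}{104}.\qquad∎$$

To prove Proposition 4.2, apply Lemma 3 with $\min(\lambda,1)$ in place of $\lambda$ and $n=\lfloor1.9\log d\rfloor$. For large $d$, the block has at most $d$ features and its gap is strictly larger than $\min(\lambda^2,1)\log(d)/60$. Equation (3) gives the lower bound. The upper bound is Proposition 3.2. ∎

### A.5 Removing degeneracies

**Lemma 4 (Regularization).** *Consider a model with $d$ features satisfying Assumptions 1 and 2.*

1. *Replace each never-missing feature by $k$ copies with $a_j=b_j=0$. Then $\mathcal R_{lin}$ does not decrease, and $\mathcal R^\star$ increases by at most $d\,2^{-k}\operatorname{Var}Y$.*
2. *Replace $X$ by $X+\eta\Xi$, where $\Xi\sim\mathcal N(0,I_d)$ is independent, and keep $\beta_0,\beta$ and all $(a_j,b_j)$. The new covariance is invertible for $\eta>0$. As $\eta\to0$, the variance of the response converges to $\operatorname{Var}Y$, and*
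$$\liminf\mathcal R_{lin}(\eta)\ge\mathcal R_{lin},\qquad\limsup\mathcal R^\star(\eta)\le\mathcal R^\star .$$

*Proof.* In the first case, the new mask entries are independent of everything else. Once they are fixed, a predictor that is linear by pattern defines such a predictor for the original model, so $\mathcal R_{lin}$ does not decrease. With probability at least $1-d\,2^{-k}$, every replaced feature has an observed copy. Use the original Bayes predictor on this event and $\mathbb EY$ otherwise.

In the second case, the convergence of the variance is immediate. Fix a pattern of positive probability. By dominated convergence, its probability converges, and the conditional law of $(Z,\Xi)$ converges in total variation and with all moments. In the limit, $\Xi$ is independent noise.

An affine function of the new observed entries is an affine function of $\Xi$ and of the projection of $Z$ on the span of $\{u_j:j\in obs\}$. In an orthonormal basis of this span, these regressors have an invertible limiting covariance. The least-squares error on them therefore converges to the original conditional affine risk, which proves the claim on $\mathcal R_{lin}$.

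For $\mathcal R^\star$, approximate the original Bayes predictor in $L^2$ by a bounded continuous predictor. The risk of the latter converges as $\eta\to0$. ∎

### A.6 Proof of Proposition 4.3

**Lemma 5 (From a rare pattern to typical patterns).** *Consider a block with $d_0$ features, gap $G$ and $P(\mathcal A)=p$, and let $\delta\in(0,1)$. There is a model with the same link and slope bound, at most $1+d_0/(\delta p)$ features, and*
$$\operatorname{Var}Y=1,\qquad\mathcal R_{lin}>1-\delta,\qquad\mathcal R^\star\le\frac1{\delta G}.$$

*Proof.* Take $J=\lfloor1/(\delta p)\rfloor$ independent copies $(y^{(i)},z^{(i)})$ of the block, and an independent response $Y\sim\mathcal N(0,1)$. Add one never-missing feature,
$$U=\sqrt{v_{lin}}\;Y+\sum_{i=1}^Jy^{(i)} .$$
The features are jointly Gaussian, and $Y$ is a linear function of them.

Given the mask, the blocks and $Y$ remain independent, and $Y$ remains standard Gaussian. Let $k$ be the number of blocks in which $\mathcal A$ occurs, so that $k\sim\operatorname{Bin}(J,p)$.

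Fix the mask and consider an affine predictor whose coefficient on $U$ is $t/\sqrt{v_{lin}}$. Its error is a sum of independent terms: $(1-t)Y$ and one term per block. Each block in which $\mathcal A$ occurs contributes variance at least $t^2$, by the definition of $v_{lin}$. The conditional risk is thus at least
$$(1-t)^2+kt^2\ge1-\frac1{k+1}.$$
Since $\mathbb E[1/(k+1)]\le1/((J+1)p)<\delta$, we get $\mathcal R_{lin}>1-\delta$.

Let $\hat y^{(i)}$ be the conditional mean of $y^{(i)}$ given the mask and the observed entries of block $i$. The errors $y^{(i)}-\hat y^{(i)}$ are independent and centered, with variance $p\,v^\star$. The predictor $(U-\sum_i\hat y^{(i)})/\sqrt{v_{lin}}$ therefore has risk $Jp/G\le1/(\delta G)$. ∎

**Existence.** If $\lambda\ge\sqrt8/\delta$, Lemma 2 provides a logistic block with $G>\delta^{-2}$. Lemma 5 then gives a $\delta$-separating model.

For probit masks, we may assume $\lambda\le1$. For small $\delta$, Lemma 3 with $n=\lceil220/(\lambda\delta)^2\rceil$ gives $G\ge2/\delta^2$. Lemma 5 yields a model with $d=\exp(O_\lambda(\delta^{-2}))$ features, $\mathcal R_{lin}>1-\delta$ and $\mathcal R^\star\le\delta/2$. Apply the first part of Lemma 4 with $k=\lceil\log_2(4d/\delta)\rceil$. Every feature is now missing with probability $1/2$, the dimension is at most $kd$, and $\mathcal R^\star\le3\delta/4$.

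In both cases $\mathcal R_{lin}>1-\delta$ and $\mathcal R^\star<\delta$, so the second part of Lemma 4 allows $\Sigma$ to be made invertible.

**Necessity.** Consider a $\delta$-separating model with $\operatorname{Var}Y=1$. By (2),
$$\frac1{1-\delta}\ge\Big(1-\frac1\Gamma\Big)^2+\frac1{\Gamma\delta}\ge1+\frac{1-2\delta}{\Gamma\delta}.$$
Since $\delta\le1/4$, it follows that
$$\Gamma\ge\frac{(1-\delta)(1-2\delta)}{\delta^2}\ge\frac3{8\delta^2}.$$
For logistic masks with $\lambda\le1/\delta$, we have $\Gamma\delta^2\le1/16+\alpha<3/8$, a contradiction. For probit masks, the inequality reads
$$2\lambda^2\log(e+d\lambda^2)\ge\frac3{8\delta^2}-1,$$
which forces $d\ge\exp(\Omega_\lambda(\delta^{-2}))$ as $\delta\to0$. ∎
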